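\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LD}{\mathord{\backslash}}
\newcommand{\RD}{\mathord{/}}
\newcommand{\PR}{\bullet}
\newcommand{\LDI}{\LD\!\!\LD}
\newcommand{\RDI}{\RD\!\!\RD}
\newcommand{\pv}{\longrightarrow}
\newcommand{\npv}{\not\longrightarrow}
\newcommand{\tr}[1]{\lVert #1\rVert}
\let\phi\varphi

\begin{document}
\title{A short completeness proof for iterative division in the Distributive Full Non-associative Lambek Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sedl\'ar proved that his extension of the Distributive Full Non-associative Lambek Calculus with iterative divisions is sound and weakly complete for ternary relational frames, has the finite model property, and is decidable. We give a short, self-contained proof of these results. Each instance of the accessibility relation of the countermodel is defined by the unprovability of one sequent, and a single identity then replaces all constructions of witnesses from prime theories.
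\end{abstract}

\section{Introduction}

In the Non-associative Lambek Calculus \cite{Lambek1961}, a resource has type $A \LD B$ if supplying it with an input of type $A$ on the left can only produce results of type $B$. Sedl\'ar \cite{Sedlar2020} introduced the \emph{iterative} division $A \LDI B$, which gives the same guarantee after any positive number of consecutive inputs, together with its right-hand counterpart $B \RDI A$. He proved that an axiom system $\mathit{IDFNL}$ derives exactly the sequents valid in all ternary relational frames, and that finite frames suffice. The natural way to establish an iterative division is to find an invariant.

\begin{example}
Let $A$ be the type of authorized transactions and $B$ the type of consistent databases. To certify that a database has type $A \LDI B$, it is enough to place it in a class of databases such that applying an authorized transaction to any member always yields a consistent member.
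\end{example}

A completeness proof has to turn such invariants, which are sets of states, into formulas that are provably invariant. In \cite{Sedlar2020} this is done in a finite canonical model, but the states that witness its accessibility relation are found outside that model. One builds two infinite prime theories in succession, using the Pair Extension Lemma, restricts them to a finite set of formulas, and checks that the restrictions are suitably related. Such a construction is needed for division, again for product, and again for iterative division.

We prove the same theorem without these constructions. A state $s$ is a subset of a fixed finite set of formulas. It determines the conjunction $s^+$ of the formulas it contains and the disjunction $s^-$ of those it omits. We let
\[
Rstu \quad\text{iff}\quad s^+ \PR t^+ \vdash u^- \text{ is not provable.}
\]
Since product distributes over disjunction, this definition gives at once an exact description of the semantic product of \emph{any} two sets of states (Lemma~\ref{lem:product}). The cases of the Truth Lemma for product and for all four divisions become short calculations with that identity. All that remains of pair extension is a finite sequence of cuts (Lemma~\ref{lem:cover}).

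Section~\ref{sec:models} recalls the semantics. Section~\ref{sec:comp} proves soundness, completeness, the finite model property and decidability, without relying on any cited result. Section~\ref{sec:conclusion} applies the argument to some variants of the calculus.

\textit{Related work.} The only earlier proof of the theorem known to us is the one in \cite{Sedlar2020}, which builds on Nishimura \cite{Nishimura1982} and Restall \cite{Restall2000}. From it we keep the notion of state, the formula $\phi_X$ attached to a set of states, and the way the iteration axioms are applied to an invariant. The idea of defining accessibility by a consistency condition comes from Kozen and Parikh's completeness proof for Propositional Dynamic Logic \cite{KozenParikh1981}, where atoms $s,t$ are $a$-related when $s \land \langle a\rangle t$ is consistent. Our relation is a ternary, negation-free version of theirs. For the calculus without iteration, finite algebraic models have been obtained from finitely generated distributive lattices by Buszkowski \cite{Buszkowski2011} and by Hanikov\'a and Hor\v{c}\'ik \cite{HanikovaHorcik2014}, and our model can be viewed as a relational counterpart of such algebras. Our contribution is to combine these ideas so that one identity handles product, division and iteration together. For iterative divisions in associative calculi with infinitary rules, see Kuznetsov \cite{Kuznetsov2023}.

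\section{Relational models and iteration}\label{sec:models}

Formulas are built from propositional variables and the constants $\top,\bot$ with the binary connectives $\land,\lor,\PR,\LD,\RD,\LDI,\RDI$. The lattice connectives bind most weakly. A \emph{sequent} is an expression $A \vdash B$, where $A$ and $B$ are formulas.

A \emph{Do\v{s}en frame} \cite{Dosen1992} consists of a non-empty set $S$ of states and a relation $R \subseteq S^3$. A \emph{model} adds a set $V(p) \subseteq S$ for each variable $p$. For $X,Y \subseteq S$ put
\[
X \circ Y := \{ u \mid Rstu \text{ for some } s \in X \text{ and } t \in Y \}.
\]
The set $\tr{A}$ of states satisfying $A$ is given by $\tr{p} = V(p)$, $\tr{\top} = S$, $\tr{\bot} = \emptyset$ and
\begin{gather*}
\tr{A \land B} = \tr{A} \cap \tr{B}, \qquad
\tr{A \lor B} = \tr{A} \cup \tr{B}, \qquad
\tr{A \PR B} = \tr{A} \circ \tr{B},\\
\tr{A \LD B} = \bigl\{ s \bigm| \tr{A} \circ \{s\} \subseteq \tr{B} \bigr\}, \qquad
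\tr{B \RD A} = \bigl\{ s \bigm| \{s\} \circ \tr{A} \subseteq \tr{B} \bigr\}.
\end{gather*}
For the iterative divisions, say that a \emph{left $A$-step} leads from $s$ to $t$ if $Rxst$ for some $x \in \tr{A}$. A \emph{right $A$-step} requires $Rsxt$ instead. Then
\begin{itemize}
\item[] $s \in \tr{A \LDI B}$ iff all states reached from $s$ by one or more left $A$-steps lie in $\tr{B}$;
\item[] $s \in \tr{B \RDI A}$ iff all states reached from $s$ by one or more right $A$-steps lie in $\tr{B}$.
\end{itemize}
These are the clauses of \cite{Sedlar2020}, where the list of inputs $x$ used in the successive steps is called a path. The sequent $A \vdash B$ is \emph{valid in a model} if $\tr{A} \subseteq \tr{B}$, and \emph{valid in a frame} if this holds for every $V$.

\begin{lemma}\label{lem:sem}
In every model, $\tr{A \LDI B} = \tr{A \LD B \land A \LD (A \LDI B)}$, and this is the largest set $X$ such that $\tr{A} \circ X \subseteq \tr{B} \cap X$.
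\end{lemma}
\begin{proof}
Separating the first step from the later ones, we see that $s$ satisfies $A \LDI B$ iff every state one left $A$-step from $s$ satisfies both $B$ and $A \LDI B$. This gives the equality, and also the inclusion for $X = \tr{A \LDI B}$. If $X$ is any set satisfying the inclusion, then induction on $k \geq 1$ shows that all states reached from $X$ by $k$ left $A$-steps lie in $\tr{B} \cap X$. Hence $X \subseteq \tr{A \LDI B}$.
\end{proof}

Every argument we give for $\LD$ and $\LDI$ has a mirror image for $\RD$ and $\RDI$, obtained by exchanging the arguments of $\PR$ and of $\circ$. We write out only the left-hand versions.

\section{Completeness and decidability}\label{sec:comp}

Sedl\'ar's system $\mathit{IDFNL}$ has the following axioms and rules.
\begin{description}
\item[Distributive lattice axioms and rules]
\begin{gather*}
A \vdash A \qquad A \vdash \top \qquad \bot \vdash A \qquad
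A \land (B \lor C) \vdash (A \land B) \lor (A \land C)\\
A \land B \vdash A \qquad A \land B \vdash B \qquad
A \vdash A \lor B \qquad B \vdash A \lor B\\[1mm]
\frac{A \vdash B \quad A \vdash C}{A \vdash B \land C} \qquad
\frac{A \vdash C \quad B \vdash C}{A \lor B \vdash C} \qquad
\frac{A \vdash B \quad B \vdash C}{A \vdash C}
\end{gather*}
\item[Residuation rules]
\[
\frac{A \PR B \vdash C}{B \vdash A \LD C} \qquad
\frac{B \vdash A \LD C}{A \PR B \vdash C} \qquad
\frac{A \PR B \vdash C}{A \vdash C \RD B} \qquad
\frac{A \vdash C \RD B}{A \PR B \vdash C}
\]
\item[Iteration axioms and rules]
\begin{align*}
& A \LDI B \land A \LDI C \vdash A \LDI (B \land C)
&& B \RDI A \land C \RDI A \vdash (B \land C) \RDI A \tag{I1}\\
& A \LDI B \vdash A \LD B \land A \LD (A \LDI B)
&& B \RDI A \vdash B \RD A \land (B \RDI A) \RD A \tag{I2}\\
& A \LD B \land A \LD (A \LDI B) \vdash A \LDI B
&& (B \RDI A) \RD A \land B \RD A \vdash B \RDI A \tag{I3}\\[1mm]
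& \frac{A \vdash B \quad C \vdash D}{B \LDI C \vdash A \LDI D}
&& \frac{A \vdash B \quad C \vdash D}{C \RDI B \vdash D \RDI A} \tag{I4}\\[1mm]
& \frac{A \vdash B \LD A}{A \vdash B \LDI A}
&& \frac{A \vdash A \RD B}{A \vdash A \RDI B} \tag{I5}
\end{align*}
\end{description}
Provability of $A \vdash B$ is denoted by $A \pv B$. The order and bracketing of finite conjunctions and disjunctions do not matter up to provable equivalence. The empty conjunction is $\top$ and the empty disjunction is $\bot$.

\begin{proposition}[Soundness]\label{prop:sound}
In every model, the axioms are valid and the rules preserve validity.
\end{proposition}
\begin{proof}
The lattice part holds for arbitrary sets. Each sequent in the residuation rules is valid iff $\tr{A} \circ \tr{B} \subseteq \tr{C}$. Axiom (I1) is immediate from the clause for $\LDI$. So is (I4), since every $A$-step is a $B$-step when $\tr{A} \subseteq \tr{B}$. The equality in Lemma~\ref{lem:sem} gives (I2) and (I3). The premise of (I5) says that $\tr{B} \circ \tr{A} \subseteq \tr{A}$, and the same lemma then gives $\tr{A} \subseteq \tr{B \LDI A}$.
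\end{proof}

We need two facts about derivations. The second is the syntactic counterpart of Lemma~\ref{lem:sem}.

\begin{lemma}\label{lem:syn}\mbox{}
\begin{itemize}
\item[(a)] Product is monotone in both arguments with respect to $\pv$. For finite, possibly empty, disjunctions, $(\bigvee_i A_i) \PR (\bigvee_j B_j) \pv C$ iff $A_i \PR B_j \pv C$ for all $i,j$.
\item[(b)] $A \PR (A \LDI B) \pv B \land A \LDI B$. Moreover, if $A \PR C \pv B \land C$, then $C \pv A \LDI B$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $A \pv A'$, then $A \pv A' \pv (A' \PR B) \RD B$, so $A \PR B \pv A' \PR B$. Next, $(\bigvee_i A_i) \PR B \pv C$ iff $\bigvee_i A_i \pv C \RD B$, iff $A_i \pv C \RD B$ for all $i$, iff $A_i \PR B \pv C$ for all $i$. The second argument of $\PR$ is treated in the same way, using $\LD$.

(b) The first claim follows from (I2) by residuation. For the second, put $D := B \land C$ and suppose that $A \PR C \pv D$. Then $D \pv C \pv A \LD D$, so $D \pv A \LDI D \pv A \LDI B$ by (I5) and (I4). Thus $A \PR C \pv B$ and $A \PR C \pv A \LDI B$. Residuation and (I3) give $C \pv A \LDI B$.
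\end{proof}

Fix a finite set $\Phi$ of formulas that is closed under subformulas.

\begin{definition}[Finite canonical model]
For $s \subseteq \Phi$ put $s^+ := \bigwedge s$ and $s^- := \bigvee (\Phi - s)$. Let
\[
S := \{ s \subseteq \Phi \mid s^+ \npv s^- \}.
\]
For every formula $A$, whether or not it is in $\Phi$, and every $X \subseteq S$, put
\[
[A] := \{ s \in S \mid A \npv s^- \}, \qquad\quad
\phi_X := \bigvee_{s \in X} s^+ .
\]
Define $M_\Phi = \langle S,R,V \rangle$ by $V(p) := [p]$ and
\[
Rstu \quad\text{iff}\quad s^+ \PR t^+ \npv u^- .
\]
\end{definition}

Let $A \in \Phi$ and $s \in S$. Since $A$ is a conjunct of $s^+$ or a disjunct of $s^-$, we have $s^+ \pv A$ or $A \pv s^-$. We cannot have both, since $s^+ \npv s^-$. Hence $s \in [A]$ iff $s^+ \pv A$, and therefore
\begin{equation}\label{eq:adj}
X \subseteq [A] \quad\text{iff}\quad \phi_X \pv A
\qquad\qquad (A \in \Phi,\ X \subseteq S).
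\end{equation}

\begin{lemma}[Covering]\label{lem:cover}
For every formula $A$ and every $X \subseteq S$, if $[A] \subseteq X$, then $A \pv \phi_X$.
\end{lemma}
\begin{proof}
Call $\Psi \subseteq \Phi$ \emph{good} if
\[
A \land \bigwedge s \pv \phi_X \lor \bigvee (\Psi - s) \qquad \text{for all } s \subseteq \Psi .
\]
The set $\Phi$ is good. Indeed, for $s \subseteq \Phi$ either $s^+ \pv s^-$, or $A \pv s^-$, or else $s \in [A] \subseteq X$ and so $s^+ \pv \phi_X$.

Distributivity gives a cut rule: if $B \land D \pv C$ and $B \pv C \lor D$, then $B \pv B \land (C \lor D) \pv (B \land C) \lor (B \land D) \pv C$. So if $\Psi$ is good and $D \in \Psi$, then $\Psi - \{D\}$ is good: for $s \subseteq \Psi - \{D\}$, cut $D$ from the sequents belonging to $s \cup \{D\}$ and to $s$. Removing the members of $\Phi$ one at a time, we find that $\emptyset$ is good, that is, $A \pv \phi_X$.
\end{proof}

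In particular $S \neq \emptyset$, since otherwise $\top \pv \bot$, contrary to soundness. So $M_\Phi$ is a model. By \eqref{eq:adj} and Lemma~\ref{lem:cover}, each $B \in \Phi$ is provably equivalent to $\phi_{[B]}$. Consequently
\begin{equation}\label{eq:order}
[A] \subseteq [B] \quad\text{iff}\quad A \pv B
\qquad\qquad (A \text{ arbitrary},\ B \in \Phi).
\end{equation}
Indeed, the inclusion gives $A \pv \phi_{[B]} \pv B$, and the converse holds by transitivity of $\pv$.

The next lemma is the only place in the proof where the definition of $R$ is used.

\begin{lemma}[Product]\label{lem:product}
$X \circ Y = [\phi_X \PR \phi_Y]$ for all $X,Y \subseteq S$. In particular, for $A,B \in \Phi$,
\[
[A] \circ [B] = [A \PR B], \qquad
[A] \circ X = [A \PR \phi_X], \qquad
X \circ [A] = [\phi_X \PR A].
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:syn}(a), $\phi_X \PR \phi_Y \npv u^-$ iff $s^+ \PR t^+ \npv u^-$ for some $s \in X$ and $t \in Y$, that is, iff $u \in X \circ Y$. The special cases follow because, by monotonicity of product, $\phi_{[A]}$ and $\phi_{[B]}$ may be replaced by the equivalent formulas $A$ and $B$.
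\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
In $M_\Phi$ we have $\tr{E} = [E]$ for every $E \in \Phi$.
\end{lemma}
\begin{proof}
We use induction on $E$. For variables this is the definition of $V$. The cases of $\bot$ and $\lor$ follow from the definition of $[\,\cdot\,]$ and the lattice axioms and rules. The cases of $\top$ and $\land$ follow likewise from $[A] = \{ s \in S \mid s^+ \pv A \}$, which holds for $A \in \Phi$. In the remaining cases, $\tr{A} = [A]$ and $\tr{B} = [B]$ by the induction hypothesis.

\underline{$E = A \PR B$.} By Lemma~\ref{lem:product}, $\tr{E} = [A] \circ [B] = [E]$.

\underline{$E = A \LD B$.} For every $X \subseteq S$,
\begin{align*}
X \subseteq \tr{E}
&\iff [A] \circ X \subseteq [B] \\
&\iff A \PR \phi_X \pv B && \text{by Lemma~\ref{lem:product} and \eqref{eq:order}}\\
&\iff X \subseteq [E] && \text{by residuation and \eqref{eq:adj}.}
\end{align*}

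\underline{$E = A \LDI B$.} By Lemma~\ref{lem:product}, Lemma~\ref{lem:syn}(b) and \eqref{eq:order},
\[
[A] \circ [E] = [A \PR E] \subseteq [B] \cap [E],
\]
so $[E] \subseteq \tr{E}$ by Lemma~\ref{lem:sem}. Conversely, put $X := \tr{E}$. By Lemmas~\ref{lem:product} and~\ref{lem:sem},
\[
[A \PR \phi_X] = [A] \circ X \subseteq [B] \cap X,
\]
so $A \PR \phi_X \pv B \land \phi_X$ by \eqref{eq:order} and Lemma~\ref{lem:cover}. Now Lemma~\ref{lem:syn}(b) gives $\phi_X \pv E$, and \eqref{eq:adj} gives $X \subseteq [E]$.

The cases \underline{$E = B \RD A$} and \underline{$E = B \RDI A$} are the mirror images of the last two, using $X \circ [A] = [\phi_X \PR A]$.
\end{proof}

\begin{theorem}[Sedl\'ar]\label{thm:comp}
A sequent is provable in $\mathit{IDFNL}$ iff it is valid in all Do\v{s}en frames. An unprovable sequent with $n$ subformulas fails in a model with at most $2^n$ states.
\end{theorem}
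\begin{proof}
Provable sequents are valid by Proposition~\ref{prop:sound}. Suppose that $A \npv B$, and let $\Phi$ be the set of subformulas of $A$ and $B$. Then $[A] \not\subseteq [B]$ by \eqref{eq:order}, so $A \vdash B$ fails in $M_\Phi$ by Lemma~\ref{lem:truth}. The states of $M_\Phi$ are subsets of $\Phi$, so there are at most $2^n$ of them.
\end{proof}

\begin{theorem}[Sedl\'ar]\label{thm:dec}
Validity of a sequent in all Do\v{s}en frames is decidable.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:comp} it suffices to inspect the frames with at most $2^n$ states, under all valuations of the variables of the sequent. Up to isomorphism there are finitely many. Truth sets in a finite model are computable, the iterative clauses being reachability conditions in a finite graph.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both in the semantics and in the calculus, an iterative division is a greatest invariant. The maps $A \mapsto [A]$ and $X \mapsto \phi_X$ carry invariants from each side to the other, and this is why the two readings agree. We close with three observations about what the argument uses.

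First, the completeness proof never appeals to (I1). The system without (I1) is therefore complete as well, so (I1) is derivable from the other axioms and rules.

Second, Lemmas~\ref{lem:syn}--\ref{lem:truth} hold for any relation $\pv$ that contains the axioms, is closed under the rules, and has $\top \npv \bot$. The last condition holds as soon as some sequent is unprovable. So let $\pv$ be derivability from a \emph{finite} set $H$ of hypotheses, to which substitution is not applied, and put the subformulas of $H$ into $\Phi$. Then $M_\Phi$ validates $H$ by \eqref{eq:order} and Lemma~\ref{lem:truth}. Together with Proposition~\ref{prop:sound}, this shows that a sequent is derivable from $H$ iff it is valid in every model validating $H$. This consequence relation is decidable as in Theorem~\ref{thm:dec}.

Third, the same model handles the two axiomatic extensions whose completeness is stated in the conclusion of \cite{Sedlar2020}. If the scheme $A \PR B \vdash B \PR A$ is added, then $Rstu$ implies $Rtsu$ directly by the definition of $R$. If the scheme $A \land A \LD B \vdash B$ is added, then
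\[
s^+ \pv s^+ \land s^+ \LD (s^+ \PR s^+) \pv s^+ \PR s^+ ,
\]
so $s^+ \npv s^-$ gives $Rsss$. Each scheme is valid in the frames satisfying its condition. Hence both theorems hold for either extension, and for the two combined, with respect to the corresponding class of frames.

\end{document}
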